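\documentclass[10pt, a4paper, reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, tikz}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Barb\u{a}lat's Lemma by a square under the graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 26A06; Secondary 26A12, 26A16, 26A42, 46E35}
\keywords{Barb\u{a}lat's Lemma, uniform continuity, rates of convergence}

\begin{abstract}
Barb\u{a}lat's Lemma says that a uniformly continuous function on $[0,\infty)$ with a convergent improper integral tends to zero. We prove it by looking at the point of the graph that is nearest to $(t,0)$. If this point has distance $r$ in the maximum norm, then a square of side $r$ fits between the graph and the axis. Convergence of the integral forces $r\to0$, and uniform continuity does the rest. The proof needs no $\varepsilon$, no modulus of continuity and no iterated limit. The same square gives the variations treated by Farkas and Wegner: the lemma in Banach spaces, the decay of functions $f\in L^p$ with $f'\in L^q$ for $p<\infty$ and $q\geqslant1$, and their rates of convergence for uniformly continuous and H\"older continuous functions. These results are known; our contribution is the proof.
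\end{abstract}

\maketitle

\section{A nearest point proof of Barb\u{a}lat's Lemma}\label{SEC-I}

The following result from 1959 is a standard tool in the stability theory of non-autonomous systems.

\begin{thm}[Barb\u{a}lat's Lemma \cite{Barbalat}]\label{THM-1}
If $f\colon[0,\infty)\to\R$ is uniformly continuous and $\int_0^tf(\tau)\dd\tau$ has a finite limit as $t\to\infty$, then $f(t)\to0$ as $t\to\infty$.
\end{thm}

Barb\u{a}lat, and textbooks such as Khalil \cite{K}, argue by contradiction. The direct proofs known to us start from the estimate
\begin{equation}\label{eq:old}
|f(t)|\leqslant\frac1h\Bigl|\int_t^{t+h}f(\tau)\dd\tau\Bigr|+\omega(h),\qquad h>0,
\end{equation}
where $\omega$ is a non-decreasing modulus of continuity for $f$. One then has to dispose of $h$, as the first term asks for a long interval and the second for a short one. The shortest way we know is folklore: let first $t\to\infty$ and afterwards $h\to0$. Farkas and Wegner \cite{FW} choose $h$ as the square root of $\sup_{s\geqslant t}|\int_t^sf(\tau)\dd\tau|$, and this yields a rate of convergence. Our aim is to do without \eqref{eq:old}. We let the graph determine the interval, as in the following picture.

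\begin{center}
\begin{tikzpicture}[x=1.3cm,y=1.3cm,font=\footnotesize]
\draw[fill=black!12] (1,0) rectangle (2.2,1.2);
\draw[->] (0,0) -- (4.1,0);
\draw[red,thick,domain=0.2:3.8,samples=90]
  plot (\x,{1.65-0.45*cos(150*(\x-1.8))}) node[right] {$f$};
\draw[dotted] (1.8,0) -- (1.8,1.2);
\fill (1.8,1.2) circle (1.3pt);
\fill (1,0) circle (1.3pt);
\node[left] at (1,0.6) {$r$};
\node[below] at (1,0) {$t\vphantom{t+r}$};
\node[below] at (1.8,0) {$x\vphantom{t+r}$};
\node[below] at (2.35,0) {$t+r$};
\end{tikzpicture}
\end{center}

\begin{lem}\label{LEM}
Let $f\colon[0,\infty)\to\R$ be continuous and $t\geqslant0$. There are $r\geqslant0$ and $x\in[t,t+r]$ such that $|f(x)|\leqslant r$, while $|f|\geqslant r$ on $[t,t+r)$. In particular,
\begin{equation}\label{eq:square}
r^2\leqslant\Bigl|\int_t^{t+r}f(\tau)\dd\tau\Bigr|.
\end{equation}
\end{lem}

\begin{proof}
The function $\tau\mapsto\max\{\tau-t,|f(\tau)|\}$ is continuous on $[t,\infty)$ and tends to infinity, so it attains its least value $r$ at some point $x$. For $\tau\in[t,t+r)$ the first entry of the maximum is less than $r$, so the second is at least $r$. Being continuous, $f$ cannot change sign there, and \eqref{eq:square} follows.
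\end{proof}

\begin{proof}[Proof of Theorem \ref{THM-1}]
For each $t$ take $r$ and $x$ from Lemma \ref{LEM}, and let $t\to\infty$. Since $\int_0^{t+r}f$ and $\int_0^tf$ have the same limit, \eqref{eq:square} gives $r\to0$. Hence $f(x)\to0$ and $x-t\to0$, and so $f(t)\to0$ by uniform continuity.
\end{proof}

Compared with the proofs by \eqref{eq:old}, there is no parameter to tune, no integral is split, and only the limit $t\to\infty$ is taken. Neither a modulus of continuity nor a supremum of tail integrals has to be introduced. In exchange we use the extreme value theorem and the intermediate value theorem. This is the sense in which the proof is simpler. For Theorem \ref{THM-1} alone we claim no saving in length over the folklore argument, which also takes only a few lines. Over \cite{FW} there is such a saving, especially in Section \ref{SEC-II}.

The ideas have precedents. The proof by contradiction already places rectangles under the graph, though their size is dictated by an $\varepsilon$ and a $\delta$. Closest to our argument is a device from probability. The L\'evy distance of two distribution functions is the side of the largest square between their graphs. Its square is at most their $L^1$-distance, and it controls their uniform distance if one of them is Lipschitz continuous; see Gibbs and Su \cite[Section 3]{GS}. Our proof is a pointwise version of these two steps for functions that need not be monotone. Passing to a nearby point where a derivative is small, by minimizing an auxiliary function, is also the idea of Ekeland's principle \cite{E}. We have not seen Theorem \ref{THM-1} proved in this way.

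The vector valued version \cite[Theorem 4]{FW} follows from the same lemma. Here we do use the triangle inequality for integrals, as \cite{FW} does.

\begin{thm}\label{THM-2}
Theorem \ref{THM-1} remains true if $f$ takes its values in a Banach space.
\end{thm}

\begin{proof}
Fix $t$ and apply Lemma \ref{LEM} to the real function $g(\tau)=\|f(t)\|-\|f(t)-f(\tau)\|$. As $g(t)\geqslant0$, we have $g\geqslant r$ on $[t,t+r)$. Together with $g(x)\leqslant r$ this gives
\begin{equation}\label{eq:banach}
r^2\leqslant\int_t^{t+r}g(\tau)\dd\tau\leqslant\Bigl\|\int_t^{t+r}f(\tau)\dd\tau\Bigr\|
\quad\text{and}\quad
\|f(t)\|\leqslant r+\|f(t)-f(x)\|.
\end{equation}
As before, $t\to\infty$ implies $r\to0$, hence $x-t\to0$, and hence $f(t)\to0$.
\end{proof}

\section{The square in mixed Sobolev spaces}\label{SEC-II}

Let $W^{1,p,q}(0,\infty)$ be the set of real functions $f\in L^p(0,\infty)$ whose weak derivative lies in $L^q(0,\infty)$. We always take the representative that is continuous on $[0,\infty)$, so that $f(x)-f(t)=\int_t^xf'(\tau)\dd\tau$. To unify results of Tao \cite{Tao}, Desoer and Vidyasagar \cite{DV}, and Teel \cite{Teel}, Farkas and Wegner \cite[Theorem 5]{FW} proved the next theorem for $p\geqslant1$ and $q>1$. The cases $q=1$ and $p<1$ are discussed in the survey of Sun \cite{Sun}.

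\begin{thm}\label{THM-3}
If $f\in W^{1,p,q}(0,\infty)$ with $0<p<\infty$ and $1\leqslant q\leqslant\infty$, then $f(t)\to0$ as $t\to\infty$.
\end{thm}

The proof in \cite{FW} shows that $f$ is bounded by differentiating a suitable power of $|f|$, deduces that $|f|^p$ is uniformly continuous, and applies Theorem \ref{THM-1} to $|f|^p$. Lemma \ref{LEM} makes all three steps unnecessary.

\begin{proof}
With $r$ and $x$ from Lemma \ref{LEM}, we have $r^{p+1}\leqslant\int_t^\infty|f(\tau)|^p\dd\tau\to0$ as $t\to\infty$. By H\"older's inequality,
\[
|f(t)|\leqslant|f(x)|+\int_t^x|f'(\tau)|\dd\tau\leqslant r+r^{1-1/q}\,\|f'\|_{L^q(t,\infty)},
\]
where $1/\infty=0$ and $r^0=1$. The last term tends to zero by its first factor if $q>1$, and by its second factor if $q=1$.
\end{proof}

\section{The size of the square and rates of convergence}\label{SEC-III}

An upper bound for $r$ is a rate of convergence. In this way we recover \cite[Lemmas 2 and 3, Theorem 8]{FW} with the same constants.

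\begin{thm}\label{THM-4}
Let $f\colon[0,\infty)\to\R$ be continuous, let $t\geqslant0$, and assume that $S(t)=\sup_{s\geqslant t}|\int_t^sf(\tau)\dd\tau|$ is finite.
\begin{itemize}
\item[(i)] With $h=S(t)^{1/2}$ we have $|f(t)|\leqslant h+\max_{t\leqslant\tau\leqslant t+h}|f(t)-f(\tau)|$. In particular, $|f(t)|\leqslant S(t)^{1/2}+\omega(S(t)^{1/2})$ if $\omega$ is a non-decreasing modulus of continuity for $f$. Both estimates hold also for functions with values in a Banach space.
\item[(ii)] If $|f(u)-f(v)|\leqslant c|u-v|^\alpha$ for all $u,v\geqslant0$, where $c\geqslant0$ and $0<\alpha\leqslant1$, then $|f(t)|\leqslant(1+c)S(t)^{\alpha/(1+\alpha)}$.
\end{itemize}
\end{thm}

\begin{proof}
(i) By \eqref{eq:square} we have $r\leqslant h$. Thus $|f(x)|\leqslant h$ and $x\in[t,t+h]$, which gives the claim. In a Banach space use \eqref{eq:banach} instead.

(ii) Lemma \ref{LEM}, applied to $|f|^{1/\alpha}$, provides $r\geqslant0$ and $x\in[t,t+r]$ with $|f(x)|\leqslant r^\alpha$. Therefore
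\begin{equation}\label{eq:holder}
|f(t)|\leqslant(1+c)r^\alpha\quad\text{and}\quad|f|\geqslant r^\alpha\text{ on }[t,t+r).
\end{equation}
Again $f$ does not change sign on this interval, so $r^{1+\alpha}\leqslant S(t)$.
\end{proof}

The monotonicity of $\omega$ is used tacitly in \cite[Lemma 3]{FW} and cannot be omitted. For $f(\tau)=2\pi\cos(2\pi\tau)$ and $\omega(h)=4\pi|\sin(\pi h)|$ we have $S(0)=1$ and $\omega(1)=0$, but $f(0)=2\pi$.

We turn to the rates in Theorem \ref{THM-3}. The second estimate below is \cite[Corollary 9]{FW}. The first has the exponent of the classical inequality of Sz.-Nagy \cite{N}, and gives faster decay when $p>1$.

\begin{cor}\label{COR}
Let $f\in W^{1,p,q}(0,\infty)$ with $1\leqslant p<\infty$ and $1<q\leqslant\infty$. Put $\alpha=1-1/q$ and $T(t)=\int_t^\infty|f(\tau)|^p\dd\tau$. Then $f$ is bounded, and for all $t\geqslant0$
\begin{align*}
|f(t)|&\leqslant\bigl(1+\|f'\|_q\bigr)\,T(t)^{\alpha/(1+p\alpha)},\\
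|f(t)|^p&\leqslant\bigl(1+p\|f\|_\infty^{p-1}\|f'\|_q\bigr)\,T(t)^{\alpha/(1+\alpha)}.
\end{align*}
\end{cor}

\begin{proof}
By H\"older's inequality, $f$ is $\alpha$-H\"older continuous with constant $c=\|f'\|_q$. This is all that was used for \eqref{eq:holder}, which now gives $r^{1+p\alpha}\leqslant T(t)$ and thus the first estimate. As $T(t)\leqslant T(0)$, the function $f$ is bounded. The derivative of $u\mapsto u^p$ on $[0,\|f\|_\infty]$ is at most $p\|f\|_\infty^{p-1}$, so $|f|^p$ is $\alpha$-H\"older continuous with constant $p\|f\|_\infty^{p-1}c$. The second estimate is Theorem \ref{THM-4}(ii) for $|f|^p$.
\end{proof}

We close with an example that separates the roles of the two hypotheses in Theorem \ref{THM-1}.

\begin{ex}
The function $f(t)=\sin(t^2)$ has a convergent improper integral but does not tend to zero. It vanishes somewhere in $[t,\sqrt{t^2+\pi}\,]$, so the squares of Lemma \ref{LEM} satisfy $r\leqslant\pi/(2t)$ for $t>0$. Thus the graph comes arbitrarily close to $(t,0)$ as $t\to\infty$, as it must for every continuous function with a convergent integral. Only the last step of the proof fails: without uniform continuity, a small distance from $(t,0)$ to the graph does not imply a small vertical distance.
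\end{ex}

\end{document}
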